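\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\rt}{\mathsf{r}_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
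\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Exact rates and Edgeworth expansions for continuous-time SGD]{Exact Rates and Complete Edgeworth Expansions for Continuous-Time Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fluctuations $\sqrt t(\theta_t-\theta^*)$ of Stochastic Gradient Descent in Continuous Time ({\sc sgdct}) with learning rate $C_\alpha/(C_0+t)$, in any dimension. Bourguin, Dhama and Spiliopoulos bounded their Wasserstein distance to the Gaussian limit by $t^{-1/4}\log t$ at best. We show that the optimal rate is $t^{-1/2}$, $t^{-1/2}\log t$ or $t^{1/2-\lambda}$ according as $\lambda>1$, $\lambda=1$ or $\frac12<\lambda<1$, where $\lambda$ is $C_\alpha$ times the least curvature of the objective function at its minimizer. For smooth models with a nondegenerate limit, we expand the law of the fluctuations to every order in weighted total variation, for every $\lambda>\frac12$. The expansion involves logarithms and powers of $t$ determined by the spectrum of the Hessian, and it yields the exact asymptotics of the Wasserstein and total variation distances. It requires neither a convex objective function nor contracting data dynamics. The constants are computed in several examples.
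\end{abstract}

\maketitle

\section{Introduction}

When the drift of a diffusion must be learned while its path is still being observed, it is natural to move the parameter continuously along a noisy gradient. This is the Stochastic Gradient Descent in Continuous Time ({\sc sgdct}) algorithm of Sirignano and Spiliopoulos \cite{SS17,SS20}. The data $X_t\in\R^d$ and the estimate $\theta_t\in\R^m$ solve
\begin{equation}\label{E:SGDCT}
dX_t=f^*(X_t)\,dt+dW_t,\qquad
d\theta_t=\frac{C_\alpha}{C_0+t}\,f_\theta(X_t,\theta_t)^\top\big[dX_t-f(X_t,\theta_t)\,dt\big],
\end{equation}
where $W$ is a Brownian motion, $f(x,\theta)$ is a model for the unknown drift $f^*(x)$, and $C_\alpha,C_0>0$. (A constant invertible noise coefficient $\sigma$ is removed by the substitution $x\mapsto\sigma^{-1}x$.) If $\mu$ denotes the invariant law of $X$, the algorithm seeks the minimizer $\theta^*$ of
\[
\bar g(\theta)\triangleq\int g(x,\theta)\,\mu(dx),\qquad g(x,\theta)\triangleq\tfrac12|f(x,\theta)-f^*(x)|^2 .
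\]

By \cite{SS20}, the fluctuation process $\F_t\triangleq\sqrt t\,(\theta_t-\theta^*)$ converges in law to a centered Gaussian vector $N$. A rate was obtained by Bourguin, Dhama and Spiliopoulos \cite[Theorem 2.8]{BDS26} through a second-order Poincar\'e inequality. They take $d=m=1$ and assume $f^*_x\le-C^*<0$, $\bar g_{\theta\theta}\ge C_{\bar g}>0$, and an upper bound on the moments of $g_{\theta\theta}(X_t,\theta_t)$ in terms of $C_\alpha$ and $C_{\bar g}$. Their conclusion is
\begin{equation}\label{E:BDS}
d_W(\F_t,N)\le K\begin{cases}t^{-1/4}\log t,& C_\alpha C_{\bar g}\ge\frac34,\\ t^{1/2-C_\alpha C_{\bar g}},&\frac12<C_\alpha C_{\bar g}<\frac34,\end{cases}
\end{equation}
and their simulations suggest that this is not optimal.

Our goal is to determine the error itself. Let $\lambda=\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $C_\alpha\bar g_{\theta\theta}(\theta^*)$, so that $\lambda\ge C_\alpha C_{\bar g}$ in the setting of \eqref{E:BDS}, and put
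\begin{equation}\label{E:rate}
\rt\triangleq\begin{cases}t^{-1/2},&\lambda>1,\\ t^{-1/2}\log t,&\lambda=1,\\ t^{1/2-\lambda},&\frac12<\lambda<1.\end{cases}
\end{equation}
The paper has three results. First, \eqref{E:BDS} holds with $K\rt$ on the right, in every Wasserstein distance $W_p$, in every dimension and without the condition on $g_{\theta\theta}$ (Theorem \ref{T:rate}). Second, and this is the principal result, for smooth nondegenerate models the law of $\F_t$ has an expansion to every order in weighted total variation. It proceeds in products of powers of
\[
t^{-1/2},\qquad t^{1/2-\lambda_1},\ \dots,\ t^{1/2-\lambda_m},\qquad\log t,
\]
and the only ergodicity condition is $x\cdot f^*(x)\to-\infty$ (Theorem \ref{T:expansion}). Third, for these models $d_W(\F_t,N)/\rt$ and $d_{TV}(\F_t,N)/\rt$ converge, and we identify the limits (Corollary \ref{C:exact}). For the Ornstein--Uhlenbeck model simulated in \cite{BDS26}, for instance,
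\begin{equation}\label{E:OU}
d_W(\F_t,N)\sim\frac{2\lambda^2}{(\lambda-1)\sqrt t}\quad(\lambda>1),\qquad
d_W(\F_t,N)\sim\frac{2\log t}{\sqrt t}\quad(\lambda=1).
\end{equation}

The expansion presents two difficulties. The algorithm forgets its early history only at a polynomial rate, so that history contributes to the expansion. We handle this by an induction on the order, in which each step has to follow only finitely many Hermite modes. The second difficulty is that one Brownian motion drives both $X$ and $\theta$, so the system is not elliptic, and nearby trajectories of $X$ may separate. We obtain regularity of the law by shifting and rotating $W$ in such a way that the data path hardly moves while $\theta_t$ moves in all $m$ directions.

We turn to related work. Apart from \cite{BDS26}, the closest results concern discrete time. Wasserstein bounds for stochastic approximation appear in \cite{HWZM26,KS26}, and sharp ones are due to Zhang and Xie \cite{ZX26}. For steps of order $1/n$, uniformly ergodic Markov data and globally Lipschitz updates, they prove the $W_p$ rate $n^{-1/2}$ when $\lambda>1$, given a moment bound on the iterates. They also exhibit examples with bias of order $n^{-1/2}\log n$ at $\lambda=1$ and $n^{1/2-\lambda}$ for $\lambda<1$. The three regimes in \eqref{E:rate} are therefore already visible in their work, and Theorem \ref{T:rate} is a counterpart of it for unbounded diffusion data. Cai, Qin and Zhang \cite{CQZ26} find the leading constant in the Kolmogorov distance for averaged scalar linear recursions. Dippon \cite{Dip08} expands the distribution function of the scalar Robbins--Monro process up to $o(1/n)$, and Kusuoka and Yoshida \cite{KY00} give expansions for additive functionals of mixing diffusions. We are not aware of an earlier expansion for {\sc sgdct}, or of one that covers all orders and the whole range $\lambda>\frac12$ for a recursion with steps of order $1/n$.

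Several of our tools are borrowed. These are Poisson equations and perturbed test functions \cite{PSV77,PV01,SS20}, Malliavin--Stein kernels \cite{NP09,LNP15}, and regularization by kernels with vanishing moments \cite{BCP20}. Deriving smoothness from Girsanov's theorem is Bismut's idea \cite{Bis81}, and adapted shifts were combined with rotations by Driver \cite{Dri92}.

Section \ref{S:setup} contains the assumptions and the results. In Section \ref{S:proof} we deduce the results from Propositions \ref{P:linear}, \ref{P:stein}, \ref{P:smooth}, \ref{P:hermite} and \ref{P:regular}, and in Section \ref{S:examples} we work out examples. The five propositions are proved in Sections \ref{S:linear}--\ref{S:regular}. The estimates for the data process that are used throughout are collected in Section \ref{S:prelim}.

\subsection*{Notation and conventions}
We write $\br x=(1+|x|^2)^{1/2}$, $\|\cdot\|_p$ for the norm of $L^p(\Prob)$, and $U:V=\sum_{ij}U_{ij}V_{ij}$. Subscripts $x$ and $\theta$ denote derivatives, with $(V_x)_{kl}=\partial_{x_l}V_k$. The class $\cP^k$ consists of the $C^k$ functions whose derivatives of orders $0,\dots,k$ grow at most polynomially, and $\cP=\bigcap_k\cP^k$. A family in $\cP$ is \emph{bounded} if for each multi-index $\gamma$ a single polynomial dominates $|\partial^\gamma u|$ for all its members $u$. We denote by $W_p$ the $p$-Wasserstein distance between laws, $d_W=W_1$, and by $d_{TV}$ the total variation distance. The constant $K$ may vary between occurrences and never depends on time. Initial conditions are deterministic.

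\section{Problem Statement, Assumptions and Main Results}\label{S:setup}

With $a_t\triangleq(C_0+t)^{-1}$, $b\triangleq-C_\alpha g_\theta$ and $S\triangleq C_\alpha f_\theta^\top$, the system \eqref{E:SGDCT} becomes
\begin{equation}\label{E:system}
dX_t=f^*(X_t)\,dt+dW_t,\qquad d\theta_t=a_t\big[b(X_t,\theta_t)\,dt+S(X_t,\theta_t)\,dW_t\big].
\end{equation}
The model may be misspecified. The following four assumptions are in force throughout.

\begin{assumption}[Ergodicity]\label{A:erg}
$x\cdot f^*(x)\to-\infty$ as $|x|\to\infty$.
\end{assumption}

\begin{assumption}[Regularity]\label{A:reg}
The functions $f^*$, $f$ and $f_\theta$ belong to $\cP^2$.
\end{assumption}

\begin{assumption}[Stability]\label{A:stab}
There are $K,q,c_0>0$ such that, for all $x$ and $\theta$,
\[
\theta\cdot g_\theta(x,\theta)\ge-K\br x^q,\qquad |f_\theta(x,\theta)|\le K(\br x^q+|\theta|),\qquad
(\theta-\theta^*)\cdot\bar g_\theta(\theta)\ge c_0|\theta-\theta^*|^2 .
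\]
\end{assumption}

\begin{assumption}[Learning rate]\label{A:rate}
The least eigenvalue $\lambda$ of $A\triangleq C_\alpha\bar g_{\theta\theta}(\theta^*)$ exceeds $\frac12$.
\end{assumption}

After a rotation of the parameter space, $B\triangleq A-\frac12I$ is diagonal with entries $\delta_i\triangleq\lambda_i-\frac12>0$. Let $P_\tau$ be the semigroup of $X$ and $\cL=f^*\cdot\nabla_x+\frac12\Delta_x$ its generator. For a function $u$ of $x$, and possibly of other variables, set
\[
\bar u\triangleq\int u\,\mu(dx),\qquad \cR u\triangleq\int_0^\infty P_\tau(u-\bar u)\,d\tau,\qquad\text{so that}\quad\cL\cR u=\bar u-u,\quad\overline{\cR u}=0;
\]
see Section \ref{S:prelim}. The limit is $N\sim\mathscr N(0,\bar\Sigma)$, where
\begin{equation}\label{E:Sigma}
\chi\triangleq\cR b,\qquad\zeta(x)\triangleq(S+\chi_x)(x,\theta^*),\qquad\Gamma\triangleq\overline{\zeta\zeta^\top},\qquad
\bar\Sigma\triangleq\int_0^\infty e^{-\tau B}\,\Gamma\,e^{-\tau B}\,d\tau .
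\end{equation}
For $d=m=1$ this is the limiting variance of \cite{BDS26}.

\begin{theorem}[Optimal quantitative {\sc clt}]\label{T:rate}
Suppose that $\xi\cdot f^*_x(x)\xi\le-C^*|\xi|^2$ for some $C^*>0$ and all $x,\xi$. Then for every $p\ge1$ there is a constant $K$ such that
\[
W_p(\F_t,N)\le K\rt\qquad\text{for all }t\ge2.
\]
\end{theorem}

In the next two statements the contraction hypothesis on $f^*$ is dropped. Let $\nu_t$ be the law of $\F_t$, let $\varphi$ be the density of $N$, and define the locally finite set
\[
\Lambda\triangleq\big\{\tfrac j2+\gamma\cdot\delta:\ j\in\mathbb N_0,\ \gamma\in\mathbb N_0^m\big\}\setminus\{0\}.
\]
We identify a density with the measure it defines.

\begin{theorem}[Complete Edgeworth expansion]\label{T:expansion}
Suppose that $f^*,f\in\cP$ and that $\Gamma$ is positive definite. There are polynomials $\Pi_\beta$ on $\R\times\R^m$, $\beta\in\Lambda$, such that the functions
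\begin{equation}\label{E:psi}
\psi^L_t(y)\triangleq\varphi(y)\Big(1+\sum_{\beta\in\Lambda,\ \beta\le L}t^{-\beta}\,\Pi_\beta(\log t,y)\Big)
\end{equation}
satisfy, for all $L,q\ge0$,
\[
\int_{\R^m}\br y^q\,|\nu_t-\psi_t^L|(dy)=o(t^{-L})\qquad\text{as }t\to\infty .
\]
\end{theorem}

The first correction is described by real numbers $c_\gamma$, $|\gamma|\in\{1,3\}$, which are defined in \eqref{E:cgamma} through iterated Poisson equations. They depend neither on $C_0$ nor on the initial condition.

\begin{corollary}[Exact asymptotics]\label{C:exact}
Under the hypotheses of Theorem \ref{T:expansion}, the limit $\mathsf m\triangleq\lim_{t\to\infty}\E[\F_t]/\rt$ exists. If $\lambda=1$, then $\mathsf m_i=c_{e_i}\mathbf 1_{\{\lambda_i=1\}}$. Put
\[
\mathsf q\triangleq-\sum_{|\gamma|\in\{1,3\}}\frac{c_\gamma}{\gamma\cdot\delta-\frac12}\,\partial^\gamma\varphi\quad\text{if }\lambda>1,\qquad
\mathsf q\triangleq-\mathsf m\cdot\nabla\varphi\quad\text{if }\lambda\le1 .
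\]
Then $\int\br y^q|\nu_t-\varphi-\rt\mathsf q|(dy)=o(\rt)$ for every $q$, and
\[
\lim_{t\to\infty}\frac{d_{TV}(\F_t,N)}{\rt}=\frac12\int|\mathsf q|\,dy,\qquad
\lim_{t\to\infty}\frac{d_W(\F_t,N)}{\rt}=\sup_{\operatorname{Lip}(\phi)\le1}\int\phi\,\mathsf q\,dy .
\]
For $\lambda\le1$ the last limit equals $|\mathsf m|$.
\end{corollary}

\begin{remark}[Comparison with \eqref{E:BDS}]
Assumptions \ref{A:erg}, \ref{A:stab} and \ref{A:rate} and the hypothesis of Theorem \ref{T:rate} follow from those of \cite{BDS26}. Assumption \ref{A:reg} concerns only derivatives whose growth is also used in the proofs there. No relation between $c_0$ and $C_\alpha$ is imposed. The rate $\rt$ is of strictly smaller order than \eqref{E:BDS} unless $\lambda=C_\alpha C_{\bar g}<\frac34$, in which case the two agree. Section \ref{S:examples} shows that $\rt$ cannot be improved for any $\lambda>\frac12$.
\end{remark}

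\begin{remark}[Comments on Theorem \ref{T:expansion}]
Infinite smoothness is an additional hypothesis compared with \cite{BDS26}. Nondegeneracy is automatic when $f(\cdot,\theta^*)=f^*$, because then $\chi(\cdot,\theta^*)=0$ and $\Gamma=C_\alpha A$. For special models $\mathsf q$ vanishes. The first nonzero term of \eqref{E:psi}, if there is one, then gives the exact order of both distances.
\end{remark}

\section{Proofs of the Main Results}\label{S:proof}

For Theorem \ref{T:rate} we replace $\F_t$ by a stochastic integral and apply the following inequality. It is stated in \cite{LNP15} for the Stein kernel $\E[\mathsf T\,|\,Z]$, and Jensen's inequality gives the form below.

\begin{proposition}[{\cite[Proposition 3.4]{LNP15}}]\label{P:LNP}
Let $p\ge2$. Let $Z\in L^p$ be a centered random vector in $\R^m$ and $\mathsf T\in L^p$ a random matrix such that $\E[Z\phi(Z)]=\E[\mathsf T\nabla\phi(Z)]$ for smooth test functions $\phi$. Then $W_p(Z,\mathscr N(0,I))\le K_{p,m}\|\mathsf T-I\|_p$.
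\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:rate}]
We may take $p\ge2$. Proposition \ref{P:linear} gives $\|\F_t-M_t\|_p\le K\rt$ for the stochastic integral $M_t$ in \eqref{E:M}. If $\bar\Sigma\xi=0$, then $\xi^\top e^{-\tau A}\zeta(x)=0$ for all $\tau\ge0$ and $x$, by \eqref{E:Sigma} and because $\mu$ has full support. Hence $M_t$ takes values in the range of $\bar\Sigma$. We apply Proposition \ref{P:LNP} in this subspace to $\bar\Sigma^{-1/2}M_t$, using the matrix of Proposition \ref{P:stein}, and obtain $W_p(M_t,N)\le K\rt$.
\end{proof}

For Theorem \ref{T:expansion} we combine an expansion for smooth test functions with a regularization estimate. Fix an even real Schwartz function $\mathsf k$ on $\R^m$ whose Fourier transform equals $1$ near the origin, and let $\mathsf k_\eps=\eps^{-m}\mathsf k(\cdot/\eps)$. The kernel has integral one and all its other moments vanish, so Taylor's formula gives
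\begin{equation}\label{E:kernel}
\|u-u*\mathsf k_\eps\|_{L^1(\R^m)}\le K_n\eps^n\|\nabla^nu\|_{L^1(\R^m)},\qquad n\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:expansion}]
Take the polynomials of Proposition \ref{P:smooth} and set $L'=2L+3$. By that proposition, the continuous linear functionals $t^{L'}(\nu_t-\psi_t^{L'})$, $t\ge1$, are pointwise bounded on the Fr\'echet space $C_b^\infty(\R^m)$. The Banach--Steinhaus theorem provides $n\ge1$ and $K$ such that
\[
|(\nu_t-\psi^{L'}_t)(\phi)|\le Kt^{-L'}\|\phi\|_{C^n_b}.
\]
Let $\phi$ be measurable with $|\phi|\le1$, and put $\eta=1/(2n)$ and $\phi_t=\phi*\mathsf k_{t^{-2\eta}}$. Then $\|\phi_t\|_{C_b^n}\le Kt$. Moreover $\nu_t(\phi-\phi_t)$ and $\psi_t^{L'}(\phi-\phi_t)$ decay faster than any power of $t$, uniformly in $\phi$, by Proposition \ref{P:regular} and by \eqref{E:kernel} respectively. Thus $|\nu_t-\psi_t^{L'}|(\R^m)\le Kt^{-2L-2}$ for large $t$.

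All moments of $\nu_t$ and of $|\psi_t^{L'}|$ are bounded in $t$, the former by Proposition \ref{P:linear}. The Cauchy--Schwarz inequality therefore gives $\int\br y^q|\nu_t-\psi_t^{L'}|(dy)\le Kt^{-L-1}$. Finally, $\int\br y^q|\psi_t^{L'}-\psi_t^L|\,dy=o(t^{-L})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:exact}]
Write the corrections in \eqref{E:psi} as $t^{-\beta}(\log t)^k\mathsf q_{\beta,k}$. Each $\mathsf q_{\beta,k}$ is a polynomial times $\varphi$, and hence a finite combination of derivatives of $\varphi$. With the Hermite polynomials $H_\gamma$ of \eqref{E:hermite}, this means
\[
\mathsf q_{\beta,k}=\sum_\gamma\frac1{\gamma!}\Big(\int H_\gamma\,\mathsf q_{\beta,k}\,dy\Big)(-\partial)^\gamma\varphi .
\]
By Theorem \ref{T:expansion}, the integral here is the coefficient of $t^{-\beta}(\log t)^k$ in the expansion of $\E H_\gamma(\F_t)$. Proposition \ref{P:hermite} now shows that the corrections of larger order than $\rt$ vanish, and that the coefficient of $\rt$ is $\mathsf q$. It also gives the statements about $\mathsf m$, since $H_{e_i}(y)=y_i$.

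The two limits follow by taking $q=0$ and $q=1$, as a Lipschitz test function may be normalized by $\phi(0)=0$. For $\lambda\le1$ we have $\int\phi\,\mathsf q\,dy=\mathsf m\cdot\E\nabla\phi(N)$, whose supremum is $|\mathsf m|$.
\end{proof}

\section{Examples and Explicit Constants}\label{S:examples}

Let $d=m=1$ and $f(x,\theta)=f^*(x)+(\theta-\theta^*)\mathsf h(x)$, where $f^*,\mathsf h\in\cP$, $\mathsf h\not\equiv0$, and $f^*$ satisfies Assumption \ref{A:erg}. Since $g_\theta=(\theta-\theta^*)\mathsf h^2$, Assumption \ref{A:stab} holds. We have $\lambda=C_\alpha\overline{\mathsf h^2}$ and $\bar\Sigma=C_\alpha\lambda/(2\lambda-1)$, so the learning rate with the least limiting variance corresponds to $\lambda=1$. Let $\mathsf H$ be a primitive of $\mathsf h$. An integration by parts against $\mu$ gives
\[
J\triangleq\overline{\mathsf h\,(\cR\mathsf h^2)'}=-2\,\overline{\mathsf H\,\cL\cR\mathsf h^2}=2\operatorname{Cov}_\mu(\mathsf H,\mathsf h^2).
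\]
The operators of Section \ref{S:expansion} are here $\cG_0=C_\alpha\mathsf h\,\partial_x\partial_y$, $\cG_2=-C_0\cG_0$, $\cC_1=0$ and $\cC_2\phi=(\cR\mathsf h^2)(\frac12C_\alpha^2\phi''-C_\alpha y\phi')$. Hence $\cA_1\phi=C_\alpha^2J(\frac12C_\alpha\phi'''-y\phi''-\phi')$, and \eqref{E:cgamma} gives
\[
c_1=-C_\alpha^2J,\qquad c_3=c_1\big(\bar\Sigma-\tfrac12C_\alpha\big)=\frac{c_1\bar\Sigma}{2\lambda}.
\]
For $\lambda>1$ it follows that
\[
\int\phi\,\mathsf q\,dy=c_1\int\phi'(y)\Big[\frac1{\lambda-1}+\frac{y^2/\bar\Sigma-1}{2\lambda(3\lambda-2)}\Big]\varphi(y)\,dy,
\]
and the bracket is positive. Corollary \ref{C:exact} thus yields
\begin{equation}\label{E:affine}
\lim_{t\to\infty}\frac{d_W(\F_t,N)}{\rt}=\begin{cases}C_\alpha^2|J|/(\lambda-1),&\lambda>1,\\ C_\alpha^2|J|,&\lambda=1.\end{cases}
\end{equation}

For $\lambda<1$, note that $\theta_t$ is affine in $\theta_0$ with slope $\exp(-C_\alpha\int_0^ta_s\mathsf h^2(X_s)\,ds)$. By Jensen's inequality and \eqref{E:mixing}, the mean of this slope is at least $t^{-\lambda}/K$ for $t\ge1$. So $\mathsf m$ is a strictly increasing affine function of $\theta_0$, and $d_W(\F_t,N)\sim|\mathsf m|\,t^{1/2-\lambda}$ with $\mathsf m\ne0$ for all $\theta_0$ but one.

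\begin{example}[Ornstein--Uhlenbeck process]
Let $f(x,\theta)=-\theta x$ and $\theta^*>0$. Then $\mu=\mathscr N(0,v)$ with $v=1/(2\theta^*)$, $\lambda=C_\alpha v$ and $J=-2v^2$, so \eqref{E:affine} becomes \eqref{E:OU}. This model satisfies the hypotheses of Theorem \ref{T:rate}. Since $W_p\ge d_W$, that theorem is sharp for every $p\ge1$ and every $\lambda>\frac12$.
\end{example}

\begin{example}[Cubic drift]
Let $f(x,\theta)=-\theta x^3$ and $\theta^*>0$. This model is simulated in \cite{BDS26}, although $f_x^*(0)=0$. The density of $\mu$ is proportional to $e^{2\theta^*\mathsf H}$, so $J$ is the derivative of $\overline{x^6}$ with respect to $\theta^*$. By scaling, $\overline{x^6}$ is proportional to $(\theta^*)^{-3/2}$. Hence \eqref{E:affine} holds with $C_\alpha^2|J|=3C_\alpha\lambda/(2\theta^*)$.
\end{example}

\begin{example}[Double well]
Let $f(x,\theta)=\theta x-x^3$ and $\theta^*>0$. The drift is expanding near the origin, and \eqref{E:affine} holds with $J=\operatorname{Var}_\mu(x^2)>0$.
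\end{example}

\section{Linearization and First-order Malliavin Derivatives}\label{S:linear}

In this section we approximate $\F_t$ by
\begin{equation}\label{E:M}
M_t\triangleq\int_0^tk_s\,\zeta(X_s)\,dW_s,\qquad k_s\triangleq\sqrt t\,a_s\,\Xi_{t,s},\qquad\Xi_{t,s}\triangleq(a_t/a_s)^A,
\end{equation}
and then compute a Stein kernel for $M_t$. In operator norm, $|\Xi_{t,s}|=(a_t/a_s)^\lambda$.

\begin{proposition}\label{P:linear}
The system \eqref{E:system} has a unique global solution. For every $p\ge2$ we have $\sup_{t\ge0}\|\F_t\|_p<\infty$, and $\|\F_t-M_t\|_p\le K\rt$ for $t\ge2$.
\end{proposition}

\begin{proof}
We write $\mathsf K_t$ for any quantity of the form $K(1+|X_t|+|\theta_t|)^q$.

\emph{Step 1: slow growth.} Let $p\ge4$ and $\eta>0$. By It\^o's formula, the first two inequalities of Assumption \ref{A:stab} and Young's inequality, the drift of $\br{\theta_t}^p$ is at most
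\[
(\eta a_t+Ka_t^2)\br{\theta_t}^p+K_\eta a_t\br{X_t}^{pq}.
\]
The coefficients are locally Lipschitz, and $X$ has bounded moments by Lemma \ref{L:data}. Localization and Gronwall's lemma show that there is no explosion and that $\E\br{\theta_t}^p\le Ka_t^{-2\eta}$. As $p$ and $\eta$ are arbitrary, every moment of $\mathsf K_t$ grows more slowly than any positive power of $t$.

\emph{Step 2: a first decay rate.} Put $Y_t=\theta_t-\theta^*$ and $\hat Y_t=Y_t+a_t\chi(X_t,\theta_t)$. Since $\chi\in\cP^2$, $\cL\chi=\bar b-b$ and $\dot a_t=-a_t^2$, It\^o's formula gives
\begin{equation}\label{E:hatY}
d\hat Y_t=a_t\bar b(\theta_t)\,dt+a_t(S+\chi_x)(X_t,\theta_t)\,dW_t+a_t^2(\mathsf u_t\,dt+\mathsf v_t\,dW_t),\qquad|\mathsf u_t|+|\mathsf v_t|\le\mathsf K_t .
\end{equation}
We have $|\bar b(\theta_t)-\bar b(\theta^*+\hat Y_t)|\le a_t\mathsf K_t$ and $y\cdot\bar b(\theta^*+y)\le-c|y|^2$, where $c=C_\alpha c_0$. The drift of $|\hat Y_t|^p$ is therefore at most
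\[
-pc\,a_t|\hat Y_t|^p+a_t^2\mathsf K_t|\hat Y_t|^{p-2}\le-\tfrac12pc\,a_t|\hat Y_t|^p+Ka_t(a_t\mathsf K_t)^{p/2}.
\]
By Step 1 the last term has mean at most $Ka_t^{1+p/4}$. Integrating, we find that
\begin{equation}\label{E:kappa}
\|Y_t\|_p\le K_p\,a_t^\kappa\qquad\text{for all $p$ and $t$}
\end{equation}
holds with $\kappa=\min(c,1)/4$. In particular, $\mathsf K_t$ has bounded moments.

\emph{Step 3: iteration.} Since $\bar b(\theta^*)=0$ and $\bar b_\theta(\theta^*)=-A$, Taylor's formula and variation of constants in \eqref{E:hatY} give
\begin{equation}\label{E:duhamel}
\hat Y_t=\Xi_{t,0}\hat Y_0+t^{-1/2}M_t+\int_0^ta_s\Xi_{t,s}\mathsf u'_s\,ds+\int_0^ta_s\Xi_{t,s}\mathsf v'_s\,dW_s,
\end{equation}
with $|\mathsf u_s'|\le(|Y_s|^2+a_s)\mathsf K_s$ and $|\mathsf v'_s|\le(|Y_s|+a_s)\mathsf K_s$. Suppose that \eqref{E:kappa} holds for some $\kappa\le\frac12$. Because $\lambda>\frac12$, the Minkowski and Burkholder--Davis--Gundy ({\sc bdg}) inequalities bound the Lebesgue integral in $L^p$ by $Ka_t^{\min(2\kappa,1/2)}$, and the other three terms by $Ka_t^{1/2}$. So \eqref{E:kappa} holds with $\min(2\kappa,\frac12)$, and after finitely many steps with $\kappa=\frac12$.

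Using \eqref{E:duhamel} once more, we obtain
\[
t^{-1/2}\|\F_t-M_t\|_p\le K\Big[a_t+a_t^\lambda+a_t^\lambda\int_0^ta_s^{2-\lambda}ds+a_t^\lambda\Big(\int_0^ta_s^{3-2\lambda}ds\Big)^{1/2}\Big]\le Kt^{-1/2}\rt.\qedhere
\]
\end{proof}

\begin{proposition}\label{P:stein}
Under the hypothesis of Theorem \ref{T:rate}, for each $t\ge2$ there is a random matrix $\mathsf T$ such that $\E[M_t\phi(M_t)]=\E[\mathsf T\nabla\phi(M_t)]$ for $\phi\in\cP$, and $\|\mathsf T-\bar\Sigma\|_p\le K\rt$ for every $p\ge2$.
\end{proposition}

\begin{proof}
From \eqref{E:M} we have $\sup_{s\le t}|k_s|\le K\rt$, $\int_0^t|k_s|^2ds\le K$ and $|\dot k_s|\le Ka_s|k_s|$. Consequently,
\begin{equation}\label{E:weights}
\int_0^t|\dot k_s||k_s|\,ds\le K\Big(\int_0^t|k_s|^4ds\Big)^{1/2}\le K\rt .
\end{equation}
For $s\ge r$, the Malliavin derivative of $X$ solves $\partial_sD_rX_s=f_x^*(X_s)D_rX_s$ with $D_rX_r=I$. Thus $|D_rX_s|\le e^{-C^*(s-r)}$.

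Let $u^i_s$ be the $i$th row of $k_s\zeta(X_s)$. The duality between $D$ and the It\^o integral \cite[Section 1.3]{Nua06} gives the required identity with $\mathsf T_{ij}=\int_0^tu^i_r\cdot D_rM_t^j\,dr$. Differentiating the stochastic integral and using the stochastic Fubini theorem,
\[
\mathsf T_{ij}=\int_0^t\big(k_s(\zeta\zeta^\top)(X_s)k_s\big)_{ij}\,ds+\Big(\int_0^tk_s\,\zeta_x(X_s)[\rho_s^i]\,dW_s\Big)_j,\qquad\rho^i_s\triangleq\int_0^sD_rX_s\,u^i_r\,dr .
\]
Since $|k_r|\le K(1+s-r)^{|\lambda-1|}|k_s|$ for $r\le s$, we have $\|\rho_s^i\|_{2p}\le K|k_s|$. By {\sc bdg} and \eqref{E:weights}, the second term is $O(\rt)$ in $L^p$. By Lemma \ref{L:data}(iii) and \eqref{E:weights}, replacing $\zeta\zeta^\top$ by $\Gamma$ in the first term also costs $O(\rt)$. Finally, the substitution $e^{-\tau}=a_t/a_s$ gives
\[
\int_0^tk_s\Gamma k_s\,ds=ta_t\int_0^{\log(a_0/a_t)}e^{-\tau B}\Gamma e^{-\tau B}d\tau=\bar\Sigma+O(t^{-1}+t^{1-2\lambda}).\qedhere
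\]
\end{proof}

\section{Expansion of Pre-limit Expectations}\label{S:expansion}

In this section and the next, the hypotheses of Theorem \ref{T:expansion} hold. We define polynomials $H_\gamma$ by the first identity below, and the second follows from it:
\begin{equation}\label{E:hermite}
e^{\xi\cdot y-\frac12\xi\cdot\bar\Sigma\xi}=\sum_\gamma\frac{\xi^\gamma}{\gamma!}H_\gamma(y),\qquad
\E\,\partial^{\gamma'}H_\gamma(N)=\gamma!\,\mathbf 1_{\{\gamma=\gamma'\}} .
\end{equation}
Our aim is to prove the following two statements.

\begin{proposition}\label{P:smooth}
There are polynomials $\Pi_\beta$ such that, for every $L\ge0$ and $\phi\in\cP(\R^m)$,
\[
\sup_{t\ge1}\,t^L\,|(\nu_t-\psi_t^L)(\phi)|<\infty .
\]
\end{proposition}

\begin{proposition}\label{P:hermite}
Let $\gamma\ne0$ and $\omega=\gamma\cdot\delta$, and set $c_\gamma=0$ if $|\gamma|\notin\{1,3\}$. Then
\[
\E H_\gamma(\F_t)=\begin{cases}\big(\gamma!\,c_\gamma/(\omega-\frac12)+o(1)\big)\,t^{-1/2},&\omega>\frac12,\\
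(\gamma!\,c_\gamma+o(1))\,t^{-1/2}\log t,&\omega=\frac12,\end{cases}
\]
and $t^\omega\,\E H_\gamma(\F_t)$ has a finite limit if $\omega<\frac12$.
\end{proposition}

We first derive two exact identities, one for the data and one for the parameter, and then iterate them.

\subsection{Operators and correctors}
For $u\in\cP(\R^d\times\R^m)$ write
\[
\sE_t(u)\triangleq\E\,u(X_t,\F_t),\qquad\sE_\infty(u)\triangleq\E\,\bar u(N).
\]
Let $\cV_n$ be the space of $u\in\cP$ such that $\E\,\partial_y^\gamma u(x,N)=0$ for all $x$ and all $|\gamma|<n$. By Gaussian integration by parts, this says that each $u(x,\cdot)$ is orthogonal in $L^2(\varphi)$ to the polynomials of degree less than $n$. We use the following terms.
\begin{itemize}
\item A linear functional on $\cP$ is \emph{admissible} if it is bounded on bounded families and vanishes on some $\cV_n$. An example is $\sE_\infty$.
\item A linear operator on $\cP$ is \emph{admissible} if it preserves bounded families and, for each $n$, maps some $\cV_{n'}$ into $\cV_n$. Examples are $\partial_{x_i}$, $\partial_{y_i}$, multiplication by $y_i$ or by a function in $\cP(\R^d)$, the average $u\mapsto\bar u$, and $\cR$ (Lemma \ref{L:data}(iv)).
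\item A family of operators $\cT(\eps)$, $0<\eps\le1$, is \emph{regular} if there are admissible $\cT_0,\cT_1,\dots$ such that, for each $J\ge0$, the functions $\eps^{-J}(\cT(\eps)-\sum_{j<J}\eps^j\cT_j)u$ form a bounded family as $\eps$ varies and $u$ ranges over a bounded family.
\end{itemize}
Sums and compositions of regular families are regular, and so is $\cT(\eps)/\eps$ if $\cT_0=0$.

Put $\eps_t=t^{-1/2}$. By \eqref{E:system}, the generator of $(X_t,\F_t)$ at time $t$ is $\cL+\eps_t\cG(\eps_t)$, where
\[
\cG(\eps)u=\Big(\frac{b}{1+C_0\eps^2}+\frac{\eps y}2\Big)\cdot\nabla_yu+\frac{\sum_{ij}S_{ij}\,\partial_{y_i}\partial_{x_j}u}{1+C_0\eps^2}+\frac{\eps\,SS^\top:\nabla_y^2u}{2(1+C_0\eps^2)^2}
\]
and $b,S$ are evaluated at $(x,\theta^*+\eps y)$. By Taylor's formula, $\cG(\eps)$ is regular, and we denote its coefficients by $\cG_j$. On functions $\phi$ of $y$ alone we define
\begin{gather*}
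\cC_1\triangleq\cR\cG_0,\qquad\cC_2\triangleq\cR(\cG_1+\cG_0\cC_1),\qquad\cC(\eps)\triangleq\cC_1+\eps\cC_2,\\
\cA\phi\triangleq\overline{(\cG_1+\cG_0\cC_1)\phi},\qquad
\cA_1\phi\triangleq\overline{(\cG_2+\cG_1\cC_1+\cG_0\cC_2)\phi}.
\end{gather*}

We compute $\cA$, evaluating all coefficients at $\theta^*$. We have $\cG_0\phi=b\cdot\nabla\phi$, so $\overline{\cG_0\phi}=0$ and $\cC_1\phi=\chi\cdot\nabla\phi$. Next,
\[
(\cG_1+\cG_0\cC_1)\phi=\big(\tfrac12y+b_\theta y\big)\cdot\nabla\phi+\big(\tfrac12SS^\top+b\chi^\top+S\chi_x^\top\big):\nabla^2\phi .
\]
The relation $\overline{\cL(\chi\chi^\top)}=0$ reads $\overline{b\chi^\top+\chi b^\top}=\overline{\chi_x\chi_x^\top}$. Therefore
\[
\cA\phi=-By\cdot\nabla\phi+\tfrac12\Gamma:\nabla^2\phi .
\]
Inspection of the three terms of $\cA_1$ shows that it is a linear combination, with constant coefficients, of the operators $\partial_i$, $y_jy_k\partial_i$, $y_k\partial_i\partial_j$ and $\partial_i\partial_j\partial_k$. The only term containing $C_0$ is $-C_0\overline{\cG_0\phi}=0$. Gaussian integration by parts thus determines constants $c_\gamma$ such that
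\begin{equation}\label{E:cgamma}
\E\,\cA_1\phi(N)=\sum_{|\gamma|\in\{1,3\}}c_\gamma\,\E\,\partial^\gamma\phi(N).
\end{equation}

The operator $\cA$ generates the Ornstein--Uhlenbeck semigroup
\[
Q_\tau\phi(y)=\E\,\phi(e^{-\tau B}y+N_\tau),\qquad N_\tau\sim\mathscr N(0,\bar\Sigma-e^{-\tau B}\bar\Sigma e^{-\tau B}),
\]
which preserves the law of $N$.

\begin{lemma}\label{L:OU}
We have $Q_\tau H_\gamma=e^{-\tau\gamma\cdot\delta}H_\gamma$. If $\phi=\phi(y)$ ranges over a bounded family in $\cV_n$, then the functions $e^{n\delta_1\tau}Q_\tau\phi$, $\tau\ge0$, form a bounded family in $\cV_n$.
\end{lemma}

\begin{proof}
The operator $Q_\tau$ replaces $\xi$ by $e^{-\tau B}\xi$ in the generating function \eqref{E:hermite}, which proves the first claim. The identity $\partial^\gamma Q_\tau\phi=e^{-\tau\gamma\cdot\delta}Q_\tau\partial^\gamma\phi$ shows that $\cV_n$ is preserved, and it bounds the derivatives of order at least $n$. A derivative $v$ of $Q_\tau\phi$ of order less than $n$ satisfies $v(y)=\E[v(y)-v(N)]$, so it inherits a polynomial bound from $\nabla v$. Descending induction on the order finishes the proof.
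\end{proof}

\begin{lemma}\label{L:identities}
For $u\in\cP$ and $t\ge2$, with $\tilde u_\tau\triangleq P_\tau(u-\bar u)$,
\begin{equation}\label{E:fast}
\sE_t(u-\bar u)=\sE_{t/2}(\tilde u_{t/2})+\int_0^{t/2}(t-\tau)^{-1/2}\,\sE_{t-\tau}\big(\cG(\eps_{t-\tau})\tilde u_\tau\big)\,d\tau .
\end{equation}
There is a regular family $\cH(\eps)$ with $\overline{\cH_0\phi}=\cA_1\phi$ such that, for $\phi\in\cP(\R^m)$ and $t\ge1$,
\begin{equation}\label{E:slow}
\sE_t(\phi)=-t^{-1/2}\sE_t\big(\cC(\eps_t)\phi\big)+\sE_1\big((1+\cC(1))Q_{\log t}\phi\big)+\int_1^ts^{-3/2}\,\sE_s\big(\cH(\eps_s)Q_{\log(t/s)}\phi\big)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The stochastic integrals that arise below are martingales, by Proposition \ref{P:linear} and Lemma \ref{L:data}. Identity \eqref{E:fast} is It\^o's formula for $s\mapsto\tilde u_{t-s}(X_s,\F_s)$ on $[t/2,t]$.

The definitions of the correctors give $\cL\cC_1\phi+\cG_0\phi=0$ and $\cL\cC_2\phi+(\cG_1+\cG_0\cC_1)\phi=\cA\phi$. Hence the family
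\[
\cH(\eps)\triangleq\eps^{-3}\big[(\cL+\eps\cG(\eps))(1+\eps\cC(\eps))-\eps^2\cA\big]-\cC(\eps)\cA-\tfrac12\cC_1-\eps\cC_2,
\]
acting on functions of $y$, is regular. Its first coefficient is $\cH_0=\cG_2+\cG_1\cC_1+\cG_0\cC_2-\cC_1(\cA+\frac12)$, and the last summand has zero average. Let $\phi_s=Q_{\log(t/s)}\phi$. Since $\partial_s\phi_s=-\eps_s^2\cA\phi_s$ and $\dot\eps_s=-\frac12\eps_s^3$,
\[
\big(\partial_s+\cL+\eps_s\cG(\eps_s)\big)\big(1+\eps_s\cC(\eps_s)\big)\phi_s=\eps_s^3\,\cH(\eps_s)\phi_s .
\]
It\^o's formula on $[1,t]$ gives \eqref{E:slow}.
\end{proof}

For $\phi=H_\gamma$ and $\omega=\gamma\cdot\delta$, identity \eqref{E:slow} becomes, with a real constant $z_\gamma$,
\begin{equation}\label{E:mode}
\sE_t(H_\gamma)=-t^{-1/2}\sE_t\big(\cC(\eps_t)H_\gamma\big)+t^{-\omega}\Big(z_\gamma+\int_1^ts^{\omega-3/2}\,\sE_s\big(\cH(\eps_s)H_\gamma\big)\,ds\Big).
\end{equation}

\subsection{Proofs of Propositions \ref{P:smooth} and \ref{P:hermite}}

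\begin{lemma}\label{L:induction}
For every $L\ge0$ there are finitely many admissible functionals $\ell_{\beta,k}$, with $\beta\in\Lambda$ and $k\in\mathbb N_0$, such that
\begin{equation}\label{E:SL}
\sE_t(u)=\sE_\infty(u)+\sum_{\beta,k}t^{-\beta}(\log t)^k\,\ell_{\beta,k}(u)+O(t^{-L}),
\end{equation}
uniformly for $t\ge1$ and $u$ in any bounded family.
\end{lemma}

\begin{proof}
For $L=0$ the claim follows from the moment bounds. We assume it for $L$ and prove it for $L+\frac14$. It suffices to consider $t\ge2$. The induction hypothesis implies that, for each regular family $\cT(\eps)$,
\begin{equation}\label{E:SLT}
\sE_t(\cT(\eps_t)u)=\sum_{\beta,k}t^{-\beta}(\log t)^k\,\ell^{\cT}_{\beta,k}(u)+O(t^{-L}),
\end{equation}
with finitely many admissible $\ell^\cT_{\beta,k}$ and $\beta\in\Lambda\cup\{0\}$. Choose $n$ so large that $n\delta_1>L+\frac12$ and that all $\ell^\cC_{\beta,k}$ and $\ell^\cH_{\beta,k}$ vanish on the functions of $y$ in $\cV_n$. By \eqref{E:hermite},
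\[
u=(u-\bar u)+\sE_\infty(u)+\sum_{0<|\gamma|<n}\frac{\E\,\partial^\gamma\bar u(N)}{\gamma!}H_\gamma+\phi,\qquad\phi=\phi(y)\in\cV_n .
\]
The coefficients of the $H_\gamma$ are admissible functionals of $u$, and $\phi$ stays in a bounded family when $u$ does. We treat the three nonconstant parts in turn.

\emph{The centered part.} By Lemma \ref{L:data}(iv), the family $(1+\tau)^j\tilde u_\tau$ is bounded for each $j$. So the first term in \eqref{E:fast} is smaller than any power of $t$. In the integral we insert \eqref{E:SLT} with $\cT=\cG$, and its remainder contributes $O(t^{-L-1/2})$. In the other terms we use Taylor's formula
\[
(t-\tau)^{-\beta-1/2}\log^k(t-\tau)=\sum_{j<J}\tau^j\,t^{-\beta-1/2-j}\,p_j(\log t)+O(\tau^Jt^{-J}),\qquad0\le\tau\le t/2,
\]
with polynomials $p_j$ and an integer $J\ge L+1$. Extending the integrals to $[0,\infty)$ costs less than any power of $t$. This gives an expansion with exponents $\beta+\frac12+j\in\Lambda$ and error $O(t^{-L-1/2})$. Its coefficients are combinations of the functionals
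\[
u\longmapsto\int_0^\infty\tau^j\,\ell^\cG_{\beta,k}(\tilde u_\tau)\,d\tau .
\]
The integrands are continuous, because the difference quotients of $\tau\mapsto\tilde u_\tau$ form a bounded family. The functionals are admissible, because $u\mapsto\tilde u_\tau$ preserves every $\cV_{n'}$.

\emph{The high modes.} Apply \eqref{E:slow} to $\phi$. By the choice of $n$ and Lemma \ref{L:OU}, only the remainders in \eqref{E:SLT} survive, and
\[
|\sE_t(\phi)|\le Kt^{-L-1/2}+Kt^{-n\delta_1}+K\int_1^ts^{-L-3/2}(s/t)^{n\delta_1}ds\le Kt^{-L-1/2}.
\]

\emph{The low modes.} Insert \eqref{E:SLT} in \eqref{E:mode}, and note that $\omega\in\Lambda$. The first term has the required form with error $O(t^{-L-1/2})$. Next,
\[
t^{-\omega}\int_1^ts^{\omega-\beta-3/2}(\log s)^kds=\text{const}\cdot t^{-\omega}+t^{-\beta-1/2}p(\log t)
\]
for a polynomial $p$, of degree $k+1$ if $\omega=\beta+\frac12$ and of degree $k$ otherwise. It remains to integrate a remainder of size $O(s^{\omega-L-3/2})$. If $\omega<L+\frac12$, we write $\int_1^t=\int_1^\infty-\int_t^\infty$, and its contribution is $\text{const}\cdot t^{-\omega}+O(t^{-L-1/2})$. If $\omega\ge L+\frac12$, its contribution is $O(t^{-L-1/2}\log t)$.

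All errors are $O(t^{-L-1/4})$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:smooth}]
The functions $t^{-\beta}(\log t)^k$ form an asymptotic scale, so $\ell_{\beta,k}$ in \eqref{E:SL} does not depend on $L$ once $L>\beta$. If $\ell$ vanishes on $\cV_n$, then for $\phi=\phi(y)$,
\[
\ell(\phi)=\sum_{|\gamma|<n}\frac{\ell(H_\gamma)}{\gamma!}\,\E\,\partial^\gamma\phi(N)=\int\phi\sum_{|\gamma|<n}\frac{\ell(H_\gamma)}{\gamma!}(-\partial)^\gamma\varphi\,dy .
\]
The last sum is a polynomial times $\varphi$, and this defines the $\Pi_\beta$. Now use \eqref{E:SL} with $L+1$ in place of $L$, and absorb the terms with $\beta>L$ in the error.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:hermite}]
By Lemma \ref{L:induction}, \eqref{E:cgamma} and \eqref{E:hermite},
\[
\sE_t(\cC(\eps_t)H_\gamma)\to\sE_\infty(\cC_1H_\gamma)=0,\qquad\sE_t(\cH(\eps_t)H_\gamma)\to\E\,\cA_1H_\gamma(N)=\gamma!\,c_\gamma .
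\]
All three cases now follow from \eqref{E:mode}.
\end{proof}

\section{Regularity of the Pre-limit Law}\label{S:regular}

This section supplies the passage from smooth to measurable test functions.

\begin{proposition}\label{P:regular}
For every $\eta\in(0,\frac12]$ and $n\ge1$ there is a constant $K$ such that, for all large $t$ and all bounded measurable $\phi$,
\[
\big|\E\,\phi(\F_t)-\E\,(\phi*\mathsf k_{t^{-2\eta}})(\F_t)\big|\le Kt^{-n}\sup|\phi| .
\]
\end{proposition}

We perturb the noise on a final time window by means of a parameter $z\in\R^m$, and then use $z$ as a coordinate on the parameter space. Lemma \ref{L:gram} chooses the directions of the perturbation. Lemma \ref{L:girsanov} controls its effect on the law, and Lemma \ref{L:response} its effect on $\theta_t$.

\subsection{The perturbation}
Let $S_i(x)\in\R^d$ be the $i$th row of $S(x,\theta^*)$, and $b_i(x)$ the $i$th entry of $b(x,\theta^*)$. Applying $\int_0^\infty e^{-\tau}P_\tau\,d\tau$ componentwise and using Lemma \ref{L:data}(iv), we obtain vector fields $V_i\in\cP$ with
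\begin{equation}\label{E:V}
(1-\cL)V_i=S_i+(f_x^*)^\top S_i-\nabla b_i .
\end{equation}
Define vector fields, skew-symmetric matrix fields and a Gram matrix by
\[
w_i\triangleq S_i-V_i,\qquad\Omega_i\triangleq\tfrac12\big((V_i)_x^\top-(V_i)_x\big),\qquad\mathsf G_{ij}\triangleq\overline{w_i\cdot w_j+\Omega_i:\Omega_j}.
\]

\begin{lemma}\label{L:gram}
The matrix $\mathsf G$ is positive definite.
\end{lemma}

\begin{proof}
Suppose that $\xi\cdot\mathsf G\xi=0$. Since $\mu$ has full support, the field $\sum_i\xi_iV_i$ equals $\sum_i\xi_iS_i$ and has a symmetric Jacobian everywhere. It is therefore $\nabla u$ for some $u\in\cP$. As $\nabla\cL u=\cL\nabla u+(f^*_x)^\top\nabla u$, equation \eqref{E:V} says that $\cL u-\sum_i\xi_ib_i$ is constant. Its average is zero, so it vanishes.

Thus $v=u+\xi\cdot\chi(\cdot,\theta^*)$ satisfies $\cL v=0$ and $\nabla v=\zeta^\top\xi$. We conclude that $\xi\cdot\Gamma\xi=\overline{|\nabla v|^2}=\overline{\cL(v^2)}=0$, and so $\xi=0$.
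\end{proof}

Fix $\eta\in(0,\frac12]$ and put
\[
T=t^{1-\eta},\qquad t_0=t-T,\qquad h=t^{-1/2},
\]
with $t$ so large that $t_0\ge t/2$. For $z$ in the unit ball $\mathbb B$ of $\R^m$ and $s\in[t_0,t]$, let $U^z_s=\exp(h\sum_jz_j\Omega_j(X_s))$, which is an orthogonal matrix. Define
\begin{gather*}
d\rho^z_s=\Big(h\sum_jz_jw_j(X_s)-\rho^z_s\Big)ds+(U^z_s-I)\,dW_s,\qquad\rho_{t_0}^z=0,\qquad X^z_s=X_s+\rho^z_s,\\
v^z_s=f^*(X_s)-f^*(X^z_s)+h\sum_jz_jw_j(X_s)-\rho_s^z .
\end{gather*}
These definitions are made so that
\begin{equation}\label{E:Xz}
dX_s^z=f^*(X^z_s)\,ds+U^z_s\,dW_s+v^z_s\,ds .
\end{equation}

We need two truncations. Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\tilde v^z=v^z\,\vartheta(\sqrt T|v^z|)$. Let $\tilde b$ and $\tilde S$ be $b$ and $S$ multiplied by $\vartheta(t^{-\eta'}|(x,\theta)|)$, where $\eta'>0$ is so small that
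\begin{equation}\label{E:cut}
|\tilde b|+|\tilde S|+|\tilde b_\theta|+|\tilde S_\theta|\le Kt^{\eta/2}.
\end{equation}
As $t$ varies, $\tilde b$ and $\tilde S$ stay in a bounded family of $\cP$. Finally, set
\begin{gather*}
dW^z_s=U_s^z\,dW_s+\tilde v^z_s\,ds,\qquad
Z^z=\exp\Big(-\int_{t_0}^t\tilde v_s^z\cdot U^z_s\,dW_s-\frac12\int_{t_0}^t|\tilde v^z_s|^2ds\Big),\\
d\theta^z_s=a_s\big[\tilde b(X^z_s,\theta_s^z)\,ds+\tilde S(X_s^z,\theta_s^z)\,dW_s^z\big],\qquad\theta^z_{t_0}=\theta_{t_0},\qquad
\Phi(z)=t^{1/2+\eta}(\theta^z_t-\theta^*).
\end{gather*}
Until $X$ leaves a given ball, $(\rho^z,\theta^z)$ solves an equation whose coefficients have bounded derivatives of all positive orders in $(z,\rho,\theta)$, and $\log Z^z$ is an explicit integral. Hence these objects have versions that are smooth in $z$, and their derivatives solve the formally differentiated equations \cite[Sections 3.3 and 4.6]{Kun90}.

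We write $Y=\cO(\varkappa)$ if $\|Y\|_p\le K_p\varkappa$ for every $p$, uniformly in $t$, $s$ and $z$. By H\"older's inequality such bounds can be multiplied. An event is \emph{negligible} if its probability is $O(t^{-n})$ for every $n$, uniformly in $z$.

\begin{lemma}\label{L:girsanov}
For every multi-index $\gamma$, including $\gamma=0$,
\begin{equation}\label{E:small}
\partial_z^\gamma(U^z_s-I),\ \partial^\gamma_z\rho^z_s,\ \partial_z^\gamma v^z_s,\ \partial_z^\gamma\tilde v_s^z=\cO(h),\qquad Z^z,\ \partial_z^\gamma\log Z^z=\cO(1).
\end{equation}
Moreover $\sup_s|\theta^z_s-\theta^*|=\cO(t^{-\eta/2})$, and the event
\[
\mathcal E_z\triangleq\big\{\sqrt T|v_s^z|<1\text{ and }|(X_s^z,\theta^z_s)|<t^{\eta'}\text{ for all }s\in[t_0,t]\big\}
\]
has negligible complement. For every $n$, uniformly in $z$ and in measurable $\phi$ with $|\phi|\le1$,
\begin{equation}\label{E:girsanov}
\E\,\phi(\F_t)=\E\big[Z^z\phi(t^{-\eta}\Phi(z))\big]+O(t^{-n}).
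\end{equation}
\end{lemma}

\begin{proof}
On skew-symmetric matrices the exponential map has bounded derivatives of all orders, which gives the bound for $U^z$. The bound for $\rho^z$ follows by {\sc bdg} from
\[
\rho_s^z=\int_{t_0}^se^{-(s-r)}\Big[h\sum_jz_jw_j(X_r)\,dr+(U^z_r-I)\,dW_r\Big].
\]
The chain rule then gives the bounds for $v^z$ and, because $h\sqrt T=t^{-\eta/2}\le1$, for $\tilde v^z$. By {\sc bdg}, $\partial_z^\gamma\log Z^z=\cO(h\sqrt T)$. Since $\int_{t_0}^t|\tilde v^z_s|^2ds\le4$, we have $\E Z^z=1$ and $Z^z=\cO(1)$. Proposition \ref{P:linear} and \eqref{E:cut} give
\[
\sup_s|\theta_s^z-\theta^*|=\cO(t^{-1/2}+t^{\eta/2}T/t)=\cO(t^{-\eta/2}).
\]

The equations for $X$ and $\rho^z$ show that the supremum of $|X_s|+|\rho^z_s|/h$ over an interval of unit length is $\cO(1)$. Its supremum over $[t_0,t]$ is therefore $\cO(t^\iota)$ for every $\iota>0$, and hence $\sup_s\sqrt T|v_s^z|=\cO(t^{-\eta/4})$. By Markov's inequality, the complement of $\mathcal E_z$ is negligible.

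By the theorems of L\'evy and Girsanov, $W^z$ is a Brownian motion on $[t_0,t]$ under the measure $Z^z\,d\Prob$, which agrees with $\Prob$ up to time $t_0$. Consider the solution of \eqref{E:system} driven by $W^z$ and started from $(X_{t_0},\theta_{t_0})$. Under this measure it has the law of the original solution. On $\mathcal E_z$ it coincides with $(X^z,\theta^z)$, by \eqref{E:Xz} and local pathwise uniqueness. The Cauchy--Schwarz inequality now gives \eqref{E:girsanov}.
\end{proof}

\subsection{The response of the parameter}

\begin{lemma}\label{L:response}
We have $\partial^\gamma\Phi(z)=\cO(1)$ for $|\gamma|\ge1$, and $\nabla\Phi(z)=\mathsf G+\cO(t^{-\eta/2})$.
\end{lemma}

\begin{proof}
We show by induction on $|\gamma|\ge1$ that $Y_s=\partial_z^\gamma\theta_s^z$ is $\cO(hT/t)$. This is the first claim, since $hT/t=t^{-1/2-\eta}$. The process $Y$ starts from zero and solves a linear equation
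\[
dY_s=(\mathsf a_sY_s+\mathsf f_s)\,ds+(\mathsf b_sY_s+\mathsf g_s)\,dW_s,\qquad|\mathsf a_s|+|\mathsf b_s|\le Kt^{\eta/2-1}\le K/T,
\]
where the bound comes from \eqref{E:cut}. Each term of $\mathsf f_s$ and $\mathsf g_s$ is $a_s$ times a product of factors that are $\cO(1)$. At least one factor is a $z$-derivative of $\rho^z$, $U^z$ or $\tilde v^z$, or a lower-order $z$-derivative of $\theta^z$, and is thus $\cO(h)$. Hence $\mathsf f_s,\mathsf g_s=\cO(h/t)$. After localization, {\sc bdg} gives
\[
\E|Y_s|^p\le K(hT/t)^p+\frac KT\int_{t_0}^s\E|Y_r|^pdr,
\]
and Gronwall's lemma completes the induction.

For the second claim, let $d\varrho_j=(w_j(X_s)-\varrho_j)\,ds+\Omega_j(X_s)\,dW_s$ with $\varrho_j(t_0)=0$, so that $\varrho_j=\cO(1)$. We have $\partial_{z_j}U^z=h\Omega_j+\cO(h^2)$, and the truncations are inactive on $\mathcal E_z$. It follows that
\[
\partial_{z_j}\rho^z=h\varrho_j+\cO(h^2),\qquad\partial_{z_j}\tilde v^z=h\,(w_j-\varrho_j-f_x^*\varrho_j)+\cO(h^2),
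\]
where functions of $x$ are evaluated at $X_s$.

In the equation for $\partial_{z_j}\theta^z_t$, the stochastic integral is $\cO(h\sqrt T/t)$. The drift is $a_s$ times
\[
\tilde b_x\,\partial_{z_j}\rho^z+\tilde S\,\partial_{z_j}\tilde v^z+\cO(hT/t)+\cO(h^2).
\]
By Lemma \ref{L:girsanov}, the values of $\tilde b_x$ and $\tilde S$ at $(X_s^z,\theta_s^z)$ differ by $\cO(t^{-\eta/2})$ from those of $b_x$ and $S$ at $(X_s,\theta^*)$. Also $ta_s=1+O(t^{-\eta})$ and $T^{-1/2}\le t^{-\eta/2}$. Dividing by $hT/t$ and using \eqref{E:V}, we obtain
\begin{align*}
\partial_j\Phi_i(z)&=\frac1T\int_{t_0}^t\big[\nabla b_i\cdot\varrho_j+S_i\cdot(w_j-\varrho_j-f_x^*\varrho_j)\big]ds+\cO(t^{-\eta/2})\\
&=\frac1T\int_{t_0}^t\big[S_i\cdot w_j+\big((\cL-1)V_i\big)\cdot\varrho_j\big]ds+\cO(t^{-\eta/2}).
\end{align*}
By It\^o's formula, the process $V_i(X_s)\cdot\varrho_j(s)$ has drift
\[
\big((\cL-1)V_i\big)\cdot\varrho_j+V_i\cdot w_j+(V_i)_x:\Omega_j .
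\]
The process and its diffusion coefficient are $\cO(1)$, so the time average of this drift is $\cO(T^{-1/2})$. We subtract it from the integrand. Since $-(V_i)_x:\Omega_j=\Omega_i:\Omega_j$, what remains is $(w_i\cdot w_j+\Omega_i:\Omega_j)(X_s)$. Its time average is $\mathsf G_{ij}+\cO(T^{-1/2})$ by Lemma \ref{L:data}(iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:regular}]
The Gagliardo--Nirenberg inequality on $\mathbb B$ reads $\|u\|_{L^\infty}^2\le K\|u\|_{L^{2m}}\|u\|_{W^{1,2m}}$. Together with Lemma \ref{L:response}, it gives $\sup_{\mathbb B}|\nabla\Phi-\mathsf G|=\cO(t^{-\eta/4})$. By Lemma \ref{L:gram}, the event
\[
\mathcal E\triangleq\Big\{\sup_{\mathbb B}|\nabla\Phi-\mathsf G|\le\tfrac12\lambda_{\min}(\mathsf G)\Big\}
\]
has negligible complement. On $\mathcal E$ the map $\Phi$ is strongly monotone on $\mathbb B$. It is thus a diffeomorphism onto its image, and $|(\nabla\Phi)^{-1}|\le K$.

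Let $\pi$ be a smooth probability density with compact support in the interior of $\mathbb B$. We insert $\mathbf 1_{\mathcal E}$ in \eqref{E:girsanov}, integrate against $\pi(z)\,dz$ and substitute $y=\Phi(z)$. For bounded measurable $\phi$ this gives
\[
\E\,\phi(\F_t)=\E\int\phi(t^{-\eta}y)\,\mathsf p(y)\,dy+O(t^{-n})\sup|\phi|,\qquad
\mathsf p\triangleq\mathbf 1_{\mathcal E}\Big(\frac{Z\,\pi}{\det\nabla\Phi}\Big)\circ\Phi^{-1},
\]
where the random function $\mathsf p$, extended by zero, belongs to $C_c^\infty(\R^m)$. Changing variables back to $z$ and using \eqref{E:small} and Lemma \ref{L:response}, we find that $\E\|\nabla^j\mathsf p\|_{L^1(\R^m)}\le K_j$ for every $j$.

Now apply the last display to $\phi-\phi*\mathsf k_{t^{-2\eta}}$. By \eqref{E:kernel}, the main term is at most
\[
\sup|\phi|\;\E\|\mathsf p-\mathsf p*\mathsf k_{t^{-\eta}}\|_{L^1(\R^m)}\le Kt^{-j\eta}\sup|\phi| ,
\]
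and it suffices to take $j\ge n/\eta$.
\end{proof}

\section{Auxiliary Results and Preliminaries}\label{S:prelim}

This section uses only Assumptions \ref{A:erg} and \ref{A:reg}. We rely on the following known result.

\begin{proposition}[\cite{Ver97}, {\cite[Proposition 1 and Theorem 1]{PV01}}]\label{P:PV}
The process $X$ has a unique invariant law $\mu$, and $\mu$ has moments of all orders. For every $n$ there are $K,q$ such that
\[
d_{TV}(P_\tau(x,\cdot),\mu)\le K\br x^q(1+\tau)^{-n}.
\]
If $u$ is measurable and of polynomial growth, then $\cR u$ is continuous, belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$, and satisfies $\cL\cR u=\bar u-u$.
\end{proposition}

Since the noise in $X$ is nondegenerate, $\mu$ has full support.

\begin{lemma}\label{L:data}
\leavevmode
\begin{enumerate}
\item[(i)] $\sup_t\|X_t\|_p<\infty$ for every $p$.
\item[(ii)] $\cR$ maps $\cP^1(\R^d)$ into $\cP^2(\R^d)$, and $\cP^2(\R^d\times\R^m)$ into itself.
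\item[(iii)] For $u\in\cP^1(\R^d)$ and $p\ge2$ there is $K$ such that, for all $0\le t_0\le t$ and every deterministic $C^1$ function $\omega$,
\[
\Big\|\int_{t_0}^t\omega_s\big(u(X_s)-\bar u\big)ds\Big\|_p\le K\Big[|\omega_{t_0}|+|\omega_t|+\int_{t_0}^t|\dot\omega_s|\,ds+\Big(\int_{t_0}^t\omega_s^2\,ds\Big)^{1/2}\Big].
\]
\item[(iv)] Let $f^*\in\cP$, and let $u$ range over a bounded family in $\cP(\R^d\times\R^m)$. Then $\partial_\tau P_\tau u=\cL P_\tau u=P_\tau\cL u$. For every $n$, the functions $(1+\tau)^nP_\tau(u-\bar u)$, $\tau\ge0$, form a bounded family.
\end{enumerate}
\end{lemma}

\begin{proof}
Assumption \ref{A:erg} gives $\cL\br x^p\le K$, so $P_\tau\br\cdot^p(x)\le\br x^p+K\tau$. We combine this with Proposition \ref{P:PV} through the Cauchy--Schwarz inequality. For all $q$ and $n$ we obtain $K$ and $q'$ such that
\begin{equation}\label{E:mixing}
|u|\le\br x^q\quad\Longrightarrow\quad|P_\tau u-\bar u|\le K(1+\tau)^{-n}\br x^{q'}.
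\end{equation}
This proves (i).

Next, for every $q$ there are $K$ and $q'$ such that, for $v\in W^{2,p}_{\rm loc}$ with $p>d$,
\begin{equation}\label{E:gradient}
|v|+|\cL v|\le\br x^q\quad\Longrightarrow\quad v\in C^1\ \text{ and }\ |\nabla v|\le K\br x^{q'}.
\end{equation}
Indeed, suppose that $|f^*|\le K\br x^{q_0}$, and rescale the ball with center $x$ and radius $\br x^{-q_0}$ to unit size. The rescaled drift is bounded uniformly in $x$, so the interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT01} and Morrey's inequality apply. We also recall that $v\in W^{j+2,p}_{\rm loc}$ when $f^*$ and $\cL v$ are $C^j$ \cite[Theorem 9.19]{GT01}.

For (ii), let $v=\cR u$. Then \eqref{E:mixing} bounds $v$, and \eqref{E:gradient} bounds $\nabla v$. If $u\in\cP^1$, we apply \eqref{E:gradient} again to the equation $\cL\partial_iv=-\partial_iu-\partial_if^*\cdot\nabla v$. Thus $\cR$ is bounded from polynomially weighted $C^j$ to polynomially weighted $C^{j+1}$ for $j=0,1$. Since it commutes with derivatives in the second variable, (ii) follows. Part (iii) is It\^o's formula for $\omega_s\cR u(X_s)$, together with (i) and {\sc bdg}.

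For (iv), Dynkin's formula gives $\partial_\tau P_\tau u=P_\tau\cL u$. Hence $P_\tau(u-\bar u)=-\cR P_\tau\cL u$, and so $\cL P_\tau u=P_\tau\cL u$. Let $v=(1+\tau)^nP_\tau(u-\bar u)$. We bound its $x$-derivatives of order $j$ by induction on $j$, for all bounded families at once. The case $j=0$ is \eqref{E:mixing}. For $|\gamma|=j$,
\[
\cL\partial_x^\gamma v=\partial_x^\gamma\cL v+[\cL,\partial_x^\gamma]v .
\]
The function $\cL v$ has the same form as $v$, with $\cL u$ in place of $u$. The commutator has order at most $j$ and coefficients in $\cP$. So the right-hand side is controlled by the induction hypothesis, and \eqref{E:gradient} gives the bound of order $j+1$. Derivatives in $y$ commute with $P_\tau$, which completes the proof.
\end{proof}

\end{document}
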